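# Minimax Sample Sizes for Finding Short Frequent Patterns in the Latent Theme Dictionary Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data from computer-based assessments are often summarized by the action patterns that examinees use frequently. The latent theme dictionary model of Fang and Ying (2020) estimates such patterns consistently. We ask how much data any method needs. The load of a dictionary is minus the log probability of the empty sentence, which is comparable to the expected number of patterns in a sentence. Suppose that the load lies between $\mu/2$ and $\mu$ and that no pattern probability exceeds $1-\eta$, for a small constant $\eta$. The task is to report every pattern of bounded length and probability at least $\eta$, and nothing outside the dictionary. Other patterns may be long and rare, and the number of event types is unrestricted.

For one latent class, if no pattern repeats an event, the minimax number of sentences lies between $c\mu^2/\log^4\mu$ and $C\mu^2\log\mu$. The same orders hold for a fixed number of classes with known, distinct response speeds. For one class with repeats allowed, the number lies between $ce^{\mu}/\mu^{6}$ and $C\mu e^{\mu}$. Both lower bounds already apply to deciding whether one given event is a pattern.

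## 1. Introduction

*Process data* record the actions that an examinee takes while solving an item. A common way to analyze them is to look for short action sequences that recur, for instance by counting $n$-grams (He and von Davier, 2016). A frequent sequence need not be a unit of behavior, however. It may be part of a longer unit, or it may straddle two units. Dictionary models address this by treating each observed sentence as a concatenation of patterns whose boundaries are hidden.

Such models have been used in several fields. Bussemaker, Li and Siggia (2000) built dictionaries for genomes. Deng, Geng and Liu (2014) introduced the theme dictionary model for unordered sets of items. Fang and Ying (2020) added event order, response times and latent classes, and called the result the latent theme dictionary model (LTDM). They proved identifiability and consistency under conditions that include the absence of repeated events within a pattern. Their consistency argument waits until every possible sentence has been seen, so its error bound becomes informative only at a sample size exponential in the size of the dictionary.

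Limits on estimation are known for some related models. Bing, Bunea and Wegkamp (2020) gave minimax rates for topic models, in which word boundaries are visible. Blum and Ravichandran (2024) gave sample size bounds for a model of strings that occlude one another. With a single event type, an LTDM sentence is a weighted sum of Bernoulli variables. Daskalakis, Diakonikolas and Servedio (2012) studied learning the distribution of such a sum. Recovering its parameters resembles decompounding (Buchmann and Grübel, 2003), which can become impossible at high intensity (Duval, 2014). We know of no published lower bound for ordered dictionaries without repeated events.

This paper determines how far the guarantee of Fang and Ying can be improved for short frequent patterns. The main result is a pair of constructions satisfying all of their conditions. A given 1-gram has constant probability in one and is absent from the other, yet telling them apart takes a number of sentences nearly quadratic in the number of patterns per sentence. A simple estimator shows that the exponent 2 is exact. We also show that if repeated events are allowed, then in the worst case no method does substantially better than waiting for the shortest sentences to appear.

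Section 2 recalls the model. Section 3 states the bounds and explains the construction. Section 4 gives the estimator, and Section 5 discusses limitations. The construction and all proofs are in the appendices.

## 2. Latent Theme Dictionary Model

Let $\mathcal E$ be a finite set of event types. A *pattern* is a nonempty string over $\mathcal E$, and a *dictionary* $\mathcal D$ is a finite set of patterns. Each $w\in\mathcal D$ has a probability $\theta_w>0$, and we put $\theta_w=0$ for $w\notin\mathcal D$.

To generate a sentence, one selects each pattern independently with its probability and concatenates the selected patterns in uniformly random order. The ordered list $S$ of selected patterns is the *separation*, and it is not observed. Let $\mathcal F(E)$ be the set of separations of a sentence $E$, and let $n_S$ be the number of patterns in $S$. Then

$$
P(E)=e^{-\mu(\theta)}\sum_{S\in\mathcal F(E)}\frac1{n_S!}\prod_{w\in S}\varphi_w,
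\qquad \varphi_w=\frac{\theta_w}{1-\theta_w},\qquad \mu(\theta)=-\sum_w\log(1-\theta_w). \tag{1}
$$

We call $\mu(\theta)$ the *load*. If every $\theta_w\le1-\eta$, the expected number $\Lambda=\sum_w\theta_w$ of patterns in a sentence satisfies $\eta\,\mu(\theta)\le\Lambda\le\mu(\theta)$.

**Example 1.** Let $\mathcal D=\{[a],[b],[a\,b],[b\,a]\}$. The sentence $(a,b)$ has separations $([a],[b])$ and $([a\,b])$, so seeing it does not show that $[a]$ is a pattern. A sentence beginning $(a,a)$ does show this, provided that patterns are known not to repeat events.

In the full model, an examinee belongs to class $j$ with probability $\pi_j$ and produces a Poisson($\kappa$) number of independent sentences with parameters $\theta_{jw}$. Gap times are exponential with rate $\lambda_j$. With one class, the times carry no information on $\theta$, and $m$ examinees supply about $m\kappa$ independent sentences. We therefore count sentences, and return to several classes in Corollary 1.

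## 3. Minimax Sample Sizes

We keep the label that Fang and Ying give to their assumption on patterns.

**A2.** No event occurs twice in the same pattern.

Their other conditions, A1, C1 and C2, hold automatically when there is one class or when the classes have distinct speeds.

Fix an integer $\ell\ge1$ and a number $\eta\in(0,\eta_0]$, where $\eta_0$ is a sufficiently small absolute constant. Let $\mathfrak P(\mu)$ consist of all one-class models, over any finite $\mathcal E$, with $\max_w\theta_w\le1-\eta$ and $\mu/2\le\mu(\theta)\le\mu$. Let $\mathfrak P_{A2}(\mu)$ consist of those that satisfy A2.

**Definition 1.** An estimator $\hat{\mathcal D}$ *succeeds* if
$$\{w:|w|\le\ell,\ \theta_w\ge\eta\}\subseteq\hat{\mathcal D}\subseteq\mathcal D .$$
Let $N(\mu)$ be the least number of sentences from which some estimator succeeds with probability at least $2/3$ for every model in $\mathfrak P(\mu)$. Define $N_{A2}(\mu)$ in the same way for $\mathfrak P_{A2}(\mu)$. The estimator may depend on $\mathcal E,\mu,\eta$ and $\ell$.

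Rare patterns need not be found, as in the trimming step of Fang and Ying's algorithm. If separations were observed, $O(\log\mu)$ sentences would suffice, because at most $\mu/\eta$ patterns have probability at least $\eta$. Any larger cost is due to the hidden boundaries.

Throughout, $\mu$ is sufficiently large, and $c,C$ are positive constants depending only on $\eta$ and $\ell$.

**Theorem 1.** We have
$$N_{A2}(\mu)\ge c\,\mu^2/\log^4\mu .$$
The bound holds for deciding whether a given 1-gram has probability $\eta$ or $0$. It also holds when the number of event types, the dictionary size and the pattern lengths are bounded by a fixed power of $\mu$.

**Theorem 2.** We have $N_{A2}(\mu)\le C\mu^2\log\mu$.

We describe the difficulty in Theorem 1 informally. Let $A$ and $B$ be the total probabilities of the patterns that end and begin with $a$. A sentence ends with $a$ with probability about $A/\Lambda$ and begins with $a$ with probability about $B/\Lambda$. A pattern cannot be used twice, so the expected number of occurrences of $(a,a)$ is about $(AB-\theta_a^2)/\Lambda$.

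When $A$ and $B$ are of constant order, all three quantities can be estimated from far fewer than $\mu^2$ sentences. A competing dictionary without $[a]$ must therefore reproduce them. It does so by multiplying $A$, $B$ and $\Lambda$ by $1-\theta_a^2/(AB)$. The two models thus differ by a constant fraction of their load, and this difference must itself be hidden. Appendix A does this for all distances between occurrences of $a$ at once.

That construction uses long patterns. A simpler one shows that a polynomial cost remains when every pattern is short.

**Proposition 1.** For the models in $\mathfrak P_{A2}(\mu)$ that contain only 1-grams and 2-grams, at least $c\mu^{2/3}$ sentences are needed.

The quadratic rate extends to classes that respond at different speeds.

**Corollary 1.** Fix the number of classes, positive proportions $\pi_j$, the mean $\kappa$, and known distinct speeds $\lambda_j$. Let each class have parameters in $\mathfrak P_{A2}(\mu)$. The least number of examinees needed to succeed in every class with probability $2/3$ lies between $c\mu^2/\log^4\mu$ and $C\mu^2\log\mu$. Here the constants also depend on the fixed quantities.

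Without A2 the cost is exponential.

**Theorem 3.** We have $c\,e^{\mu}/\mu^6\le N(\mu)\le C\mu e^{\mu}$. The lower bound holds for deciding whether $\theta_a=\eta$ or $0$, with $\mathcal E=\{a\}$ and pattern lengths $O(\mu^6)$.

Thus $\log N_{A2}(\mu)=(2+o(1))\log\mu$, whereas $\log N(\mu)=\mu+O(\log\mu)$.

## 4. Computation

The estimator behind Theorem 2 reads only the first and last $2\ell$ events of each sentence. It uses a repeated event to force a boundary, much as synchronizing words do in the theory of codes (Berstel, Perrin and Reutenauer, 2009).

For a string $w$ of distinct events, define the following probabilities.

- $F_0$: the sentence begins with $w$.
- $F_1$: it begins with a nonempty suffix of $w$, possibly $w$ itself.
- $F_2$: it begins with $w$ followed by such a suffix.
- $G_0,G_1,G_2$: the mirror images, namely that it ends with $w$, with a nonempty prefix of $w$, or with such a prefix followed by $w$.
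- $P_{\rm both}$: it both begins and ends with $w$.

Put

$$
\mathrm{score}(w)=\frac{\mu F_2}{F_1+1/\mu}+\frac{\mu G_2}{G_1+1/\mu}+\frac{F_0G_0-P_{\rm both}}{(F_1+1/\mu)(G_1+1/\mu)}. \tag{2}
$$

**Algorithm.**

1. List the strings of at most $\ell$ distinct events that begin or end an observed sentence.
2. Evaluate (2) for each of them, with empirical frequencies in place of probabilities.
3. Output those with empirical score at least $\eta^2/18$.

Unlisted strings have empirical score zero. No separation is computed or sampled.

Suppose that every pattern has length at most $\ell$ and probability in $[\eta,1-\eta]$. Then success means $\hat{\mathcal D}=\mathcal D$, and $\mu$ is of order $|\mathcal D|$. So under A2, $O(|\mathcal D|^2\log|\mathcal D|)$ sentences give exact recovery.

## 5. Discussion

Fang and Ying split each log into short sentences to reduce complexity, and they introduce A2 for identifiability. The bounds above measure the statistical value of both choices. Under A2, the worst-case sample size grows quadratically with the number of patterns per sentence, up to logarithms. Without A2, it grows exponentially.

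The results have three limitations. First, a factor $\log^5\mu$ separates Theorems 1 and 2. Second, the hard dictionaries contain many rare patterns. We prove no lower bound for the subclass in which all probabilities exceed $\eta$. For a fixed maximal pattern length of at least 2, we only place the exponent between $2/3$ and $2$. Third, the upper bounds concern target patterns of bounded length and do not treat classes that share a speed.

## Appendix A: The Construction

We identify a signed measure on tuples of nonnegative integers with its generating function. Subscripts denote coefficients, and $\|\cdot\|$ is the sum of their absolute values. This norm is submultiplicative. We write $\mathcal L=\log\mu$, and $x\lesssim y$ for $x\le Cy$.

**Ideal models.** An *ideal model* generates a string in two symbols, $a$ and a blank $o$. It takes a Poisson($c_u$) number of copies of each piece $u$, where a piece contains at most one $a$. It may also include one extra piece $a$, with probability $\eta$. These choices are independent, and the pieces are concatenated in uniformly random order. Lemma 2 will turn the blanks into distinct events.

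Put $M=\mu/5$ and $T=M/2$, and define

$$
\nu_t(z)=\{1+t(1-z)\}^{-3},\qquad W(x,y)=2\int_0^T\nu_t(x)\nu_t(y)\,dt,
$$

$$
r(z)=1-\eta^2(1-z)^2,\qquad \zeta(z)=\sum_{k\ge1}2^{-k}z^k .
$$

Here $\nu_t$ is a negative binomial law, $W$ is symmetric with mass $M$, and $r(1)=1$.

There are three kinds of pieces. A *core* is $o^iao^j$ and has shape $(i,j)$. A *filler* is $o^k$ with $k\ge1$. A *separator* is a run of blanks with length uniform on $\{1,\dots,\lceil\mu^4\rceil\}$. The intensities are as follows.

| | Model 1 | Model 0 |
|---|---|---|
| Cores | $V_1=W(x,y)-\eta$ | $V_0=r(x)r(y)W(x,y)$ |
| Fillers | $U_1=2M\zeta(z)$ | $U_0=2M\{2r(0)-r(z)(2-\zeta(z))\}$ |
| Separators (total) | $M$ | $M$ |
| Extra core $a$ | with probability $\eta$ | absent |

For small $\eta_0$, Lemma 3(a) below gives $V_1\ge0$ and $W/2\le V_0\le2W$ coefficientwise. Also $U_0(0)=0$, and the $k$th coefficient of $U_0$ is $2M2^{-k}(1+O(\eta^2))$ for $k\ge1$. Hence both models are well defined. Their total intensities are $4M-\eta$ and $4M(1-\eta^2)$.

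Both models still contain Poisson copies of the bare piece $a$, which we now remove. Let $g$ be uniform on $\{h+1,\dots,2h\}$. For $V=V_0$ or $V_1$, put

$$
V^*(x,y)=V(x,y)-V(0,0)\{1-g(x)\}\{1-g(y)\}. \tag{A1}
$$

This has the same mass as $V$, and its constant coefficient is zero. On $(h,2h]^2$, at most $1/h^2$ is subtracted from each coefficient, while $V_{ij}\gtrsim1/h$ by Lemma 3(b). So $V^*\ge0$ for a large absolute constant $h$. Models $0^*$ and $1^*$ use $V^*$ in place of $V$.

**Records.** Delete the fillers and list the kinds of the remaining $n'$ pieces in order. This list is the *skeleton*. It has *slots* $0,\dots,n'$, with piece $l$ between slots $l-1$ and $l$.

A slot is *closed* if it touches a separator and *open* otherwise. It is *inner* if it lies between two cores. The value $y_k$ of an open slot is its number of blanks, including those of fillers and those of adjacent cores that face the slot. The *record* consists of the skeleton and these values. We attach a variable $z_k$ to slot $k$, and set $z_k=1$ if the slot is closed.

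We need three laws for records without fillers.

- Under $Q$, cores have intensity $W$ and separators have total intensity $M$. Given the skeleton, the slot values have generating function $\Phi=\prod_{l\text{ a core}}W(z_{l-1},z_l)/M$.
- $P_1$ is the law of the record in Model 1 with the fillers omitted.
- $P_0$ has the skeleton law of $Q$ and conditional generating function $\Phi\prod_{k\text{ inner}}r(z_k)$. It is a probability law because $r(y)W(x,y)$ is nonnegative with mass $M$.

## Appendix B: Proofs

Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard facts that $H$ is a metric, that $H^2/2\le\mathrm{TV}\le H$, and that $H^2$ is jointly convex, subadditive over products and nonincreasing under Markov kernels. The lower bounds use Le Cam's testing argument (see Tsybakov, 2009, Chapter 2).

We first state four lemmas, which are proved at the end.

**Lemma 1.** Consider a countable family of disjoint events, and let $0<\varepsilon,p_0<1/2$. Suppose that $N\ge C\varepsilon^{-2}p_0^{-1}\log\{1/(\varepsilon p_0)\}$. With probability at least $1-p_0$, the frequencies in $N$ trials satisfy $|\hat p-p|\le\varepsilon(p+p_0)$ for all events in the family.

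**Lemma 2.** Consider two ideal models, exactly one of which has the extra piece $a$. Suppose that each has $c_a=0$, total intensity in $[\mu/2+1,\mu-1]$, and total intensity $o(\mu^{-2})$ on pieces longer than $\mu^5$. If their strings satisfy $H^2\le\epsilon$ with $\epsilon\ge\mu^{-2}$, then $N_{A2}(\mu)\ge1/(25\epsilon)$. The bound holds for the testing problem of Theorem 1, with dictionaries and event sets of polynomial size whose pattern lengths are those of the pieces, up to $\mu^5$.

**Lemma 3.** Write $\hat\jmath=\min(j+1,T)$, and use hats on other integers likewise.

(a) $3/8\le W_{00}\le2/5$ and $W_{i,j-1}\le8W_{ij}$. Both also hold for $W^{(1)}$, defined as $W$ with $T$ replaced by 1.

(b) $W_{ij}\gtrsim(i+1)^2(j+1)^2/(i+j+1)^5$ for $i+j\le T-1$.

(c) $\sum W_{ij}/\hat\jmath\lesssim\mathcal L$, $\ \sum W_{ij}/\hat\jmath^{\,2}\lesssim1$, and $\sum iW_{ij}/\hat\jmath^{\,2}\lesssim\mathcal L$.

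(d) The difference $D=(1-y)W$ can be written as $D^\circ-W'$, where $D^\circ(1,y)=1$ and $0\le W'_{ij}\le W_{ij}/T$. Moreover $|D_{ij}|+|D^\circ_{ij}|\lesssim W_{ij}/\hat\jmath$, so $\|D\|+\|D^\circ\|\lesssim\mathcal L$.

**Lemma 4.** $H^2(P_0,P_1)\lesssim\mathcal L^4/\mu^2$.

### Proof of Theorem 1

Models $0^*$ and $1^*$ meet the intensity conditions of Lemma 2, since pieces longer than $\mu^5$ have exponentially small total intensity. It remains to show that their strings satisfy $H^2\lesssim\mathcal L^4/\mu^2$. We ignore the event $n'\notin[M,3M]$, which has exponentially small probability.

**Step 1: from strings to records.** Each run of blanks delimited by $a$'s or by the ends of the string either is an open slot or contains a separator. Given a record, simulate each run of the second kind by summing fresh separator lengths and omitting its other blanks.

Shifting a separator length by $s$ changes its law by at most $s/\mu^4$ in total variation. The expected number of blanks outside separators is $O(\mu^2)$. So the same kernel simulates the string from the record, with error $O(\mu^{-2})$, in both models. It suffices to compare records.

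**Step 2: from $V^*$ to $V$.** Condition on the skeleton, the fillers, and the presence and position of the extra core. The other cores, which we call ordinary, are independent. Change their law from $V^*/\|V\|$ to $V/\|V\|$ one at a time. By (A1), the difference at core $l$ contains the factor

$$O(1/\mu)\,\{1-g(z_{l-1})\}\{1-g(z_l)\}.$$

This vanishes if either slot is closed. If the neighbor across a slot is an ordinary core, multiply $1-g$ into the law of that neighbor. The result has norm $O(\mathcal L/\mu)$ by Lemma 3(d).

Otherwise the slot borders an end of the string or the extra core, and we use $\|1-g\|=2$. At most four cores have such a slot. A core with two such slots exists with probability $O(1/\mu)$, since the extra core has uniform position. The total variation cost is therefore at most a constant times

$$
\mu\cdot\frac{\mathcal L^2}{\mu^3}+\frac{\mathcal L}{\mu^2}+\frac1{\mu^2}\lesssim\frac{\mathcal L^2}{\mu^2}.
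$$

We may thus work with Models 0 and 1.

**Step 3: making the fillers independent.** Order the pieces by independent uniform times in $[0,1]$. Given $n'$, the spacings $\Delta_0,\dots,\Delta_{n'}$ between skeleton times are uniform on the simplex. They are independent of the kinds and shapes in the skeleton. Given the spacings, the filler blanks in different slots are independent and compound Poisson, with rates $u_k=U(1)\Delta_k$ and jump law $\xi=U/U(1)$. Here $U$ is $U_0$ or $U_1$.

Given $n'$, let $2M\Gamma$ be an independent Gamma($n'+1$) variable. Then the $\Gamma\Delta_k$ are independent exponentials with rate $2M$. We claim that replacing every $u_k$ by $\Gamma u_k$ changes the record by $H^2\lesssim\mathcal L/\mu^2$.

Write
$$V=V^{(1)}+2\int_1^T\tilde\nu_t(x)\tilde\nu_t(y)\,dt .$$
In Model 1, $V^{(1)}=W^{(1)}-\eta$ and $\tilde\nu_t=\nu_t$. In Model 0, $V^{(1)}=r(x)r(y)W^{(1)}$ and $\tilde\nu_t=r\nu_t$. In both, $V^{(1)}\ge0$ has mass at most 2. The coefficients of $\nu_t$ satisfy

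$$
\frac{\nu_{t,j-1}}{\nu_{t,j}}=\frac j{j+2}\Big(1+\frac1t\Big),\qquad \sum_j\frac{\nu_{t,j}}{(j+1)^2}\le\frac1{(1+t)^2}. \tag{A2}
$$

Both follow from $\nu_{t,j}=\binom{j+2}2(1-p)^3p^j$, where $p=t/(1+t)$. In particular, $\tilde\nu_t\ge\nu_t/2$ for $t\ge1$.

Give a core drawn from the integral the *level* $t$. Give level 0 to all other cores and to the ends of the string. Condition on the skeleton, the levels, the shapes of level-0 cores, $\Delta$ and $\Gamma$. The open slots are then independent. Let $t_k$ be the larger level adjacent to open slot $k$.

Suppose that $t=t_k\ge1$, and put $\|f\|_t^2=\sum_jf_j^2/\nu_{t,j}$. By (A2), $\|(1-z)\nu_t\|_t\lesssim1/t$, and multiplication by $z$ has operator norm at most $\sqrt2$. The coefficients of $(1-\xi)/(1-z)$ are $O(2^{-j})$. Hence $\|(\xi-1)\tilde\nu_t\|_t\lesssim1/t$.

The slot law has $\tilde\nu_t$ as a convolution factor, and differentiating in the rate multiplies the law by $\xi-1$. By Cauchy–Schwarz, its Fisher information for the rate is $O(t^{-2})$. The slot therefore contributes $H^2\lesssim u_k^2(\Gamma-1)^2/t^2$.

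If $t_k=0$, comparing the two Poisson counts gives $H^2\le u_k(\Gamma-1)^2$. The total is at most a constant times

$$
\mathbb E\Big[(\Gamma-1)^2\sum_{k\text{ open}}\frac{u_k+u_k^2}{(1+t_k)^2}\Big]. \tag{A3}
$$

Given $n'$, the variable $\Gamma$, the spacings and the levels are independent, and $\mathbb E(u_k+u_k^2)\lesssim1$. A piece other than the extra core is a core of level at most $t$ with probability $O((1+t)/\mu)$.

It follows that a slot between two such pieces contributes $O(\mathcal L/\mu^2)$ to $\mathbb E\sum_{\rm open}(1+t_k)^{-2}$. At most four slots touch an end or the extra core, and together they contribute $O(1/\mu)$. This includes the case in which the extra core is at an end. Since $\mathbb E(\Gamma-1)^2\lesssim1/\mu$, (A3) is $O(\mathcal L/\mu^2)$, as claimed.

**Step 4: cancellation.** After Step 3, the filler blanks are independent across slots, with generating function $2M/\{2M+U(1)-U(z)\}$. This equals $R=1/(2-\zeta)$ in Model 1 and $R/r$ in Model 0.

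In Model 0, each core also supplies a factor $r$ to each adjacent slot. An inner slot thus receives $r^2R/r=rR$, and an open end slot receives $R$. So the two records are obtained from $P_0$ and $P_1$ by the same operation, which adds independent noise with law $R$ to every open slot. Lemma 4 and the triangle inequality complete the proof. ∎

### Proof of Theorem 2

All error terms are uniform over $\mathfrak P_{A2}(\mu)$ and over strings $w$ of at most $\ell$ distinct events. Put $\rho=\Lambda/\mu\in[\eta/2,1]$.

Fix distinct patterns $x_1,\dots,x_k$, with $k\le2\ell$, and assign them to the first few and last few positions of the separation. Let $n$ count the other selected patterns. By Chernoff's bound, the assignment occurs with probability

$$
\mathbb E\frac{n!}{(n+k)!}\prod_i\theta_{x_i}=(1+o(1))\Lambda^{-k}\prod_i\theta_{x_i}. \tag{A4}
$$

Let $B(u)$ and $A(u)$ be the total probabilities of the patterns that begin and end with $u$. Let $\beta$ be the sum of $B$ over nonempty suffixes of $w$. Let $\alpha$ be the sum of $A$ over nonempty prefixes of $w$. Then $\alpha,\beta\ge\theta_w$.

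Decompose a prefix event according to the boundaries inside the prefix. If $k$ patterns meet the prefix, the first $k-1$ are determined, and the last must begin with the remaining part. For $F_0$ and $F_1$ this part is a suffix of $w$. So (A4) gives

$$F_0=\{B(w)+o(\beta)\}/\Lambda,\qquad F_1=(1+o(1))\beta/\Lambda .$$

Now take the prefix $wz$, where $z$ is a nonempty suffix of $w$. Since $w$ and $z$ end with the same event, A2 forces the remaining part to be a suffix of $z$. Thus $k\ge2$.

If $k=2$, the first pattern is $w$ followed by a proper prefix of $z$, and A2 forces that prefix to be empty. The second pattern is any pattern other than $w$ that begins with $z$. The string $w$ itself begins with $z$ only if $z=w$. Terms with $k\ge3$ contribute $O(\beta/\Lambda^3)$. The events for different $z$ are disjoint, so

$$F_2=\{\theta_w(\beta-\theta_w)+o(\beta)\}/\Lambda^2 .$$

The mirror formulas hold for $G_0,G_1,G_2$.

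A sentence has fewer than $2\ell$ patterns with probability $o(\mu^{-2})$. Otherwise, its first and last $\ell$ events are covered by different patterns. Under A2, the only possible pattern that both begins and ends with $w$ is $w$. Hence

$$P_{\rm both}=\{A(w)B(w)-\theta_w^2+o(\alpha\beta+1)\}/\Lambda^2 .$$

Substituting in (2),

$$
\mathrm{score}(w)=\frac{\theta_w(\beta-\theta_w)}{\rho(\beta+\rho)}+\frac{\theta_w(\alpha-\theta_w)}{\rho(\alpha+\rho)}+\frac{\theta_w^2}{(\alpha+\rho)(\beta+\rho)}+o(1).
$$

All three terms are nonnegative and vanish when $\theta_w=0$. If $\beta\ge2$ or $\alpha\ge2$, one of the first two is at least $\theta_w/3$. Otherwise the third is at least $\theta_w^2/9$. So $\theta_w\ge\eta$ gives a score of at least $\eta^2/9-o(1)$.

The elementary events in (2), grouped by type and length, form $O(\ell)$ disjoint families. Apply Lemma 1 to each, with $p_0=\mu^{-2}$. The formulas above give
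$$F_0\le F_1,\qquad \mu F_2\lesssim F_1,\qquad P_{\rm both}\lesssim(F_1+1/\mu)(G_1+1/\mu),$$
and likewise for $G$. Every empirical score is therefore within $O(\varepsilon)$ of the true score. Choosing a small constant $\varepsilon$ proves the theorem, with success probability $1-o(1)$. ∎

### Proof of Proposition 1

In this proof let $M=\mu^{1/3}$ and $M'=3\mu/4$. The first ideal model has pieces $ao$ and $o$ with intensities $M$ and $M'$, together with the extra piece $a$. The second has intensities $M+\eta$ and $M'$, and no extra piece.

In the first model, except with probability $O(M/\mu)$, the extra piece is absent or is followed by a piece $o$. In the latter case merge the two. Up to this error, we obtain a uniformly ordered collection with counts $\mathrm{Poi}(M)+I$ and $\mathrm{Poi}(M')-I$, where $I$ is Bernoulli($\eta$). Dropping $I$ from the second count costs $H^2\le1/M'$.

Relative to $\mathrm{Poi}(M)$, the laws $\mathrm{Poi}(M)+I$ and $\mathrm{Poi}(M+\eta)$ have densities $q_1(n)=1-\eta+\eta n/M$ and $q_0(n)=e^{-\eta}(1+\eta/M)^n$. Direct calculation gives
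$$\mathbb E(q_0-q_1)^2=e^{\eta^2/M}-1-\eta^2/M .$$
Since $q_1\ge1-\eta$, this step costs $H^2\lesssim M^{-2}$. The total is $O(\mu^{-2/3})$, and Lemma 2 applies. ∎

### Proof of Corollary 1

For the lower bound, use the models of Theorem 1 in class 1, fix the other classes, and reveal the class labels. Only the sentences from class 1 are informative. With probability $1-o(1)$ there are at most $2m\kappa$ of them, so the proof of Lemma 2 applies.

For the upper bound, a sentence has at least $\eta\mu/4$ events except with probability $e^{-c\mu}$. Assign each examinee who has a sentence to the class whose $1/\lambda_j$ is nearest to the examinee's mean gap time. By Chernoff's bound, all $C\mu^2\log\mu$ assignments are correct with probability $1-o(1)$. Now apply Theorem 2 in each class. ∎

### Proof of Theorem 3

**Upper bound.** We invert (1) recursively, as in discrete decompounding. The ratio $q_u=P(u)/P(\varnothing)$ equals $\varphi_u$ plus a polynomial in the odds of shorter substrings of $u$. Hence, for $|w|\le\ell$, $\varphi_w$ is a polynomial in the ratios $q_u$ of its substrings. The degree and coefficients of this polynomial are bounded in terms of $\ell$.

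The ratios are bounded because $\varphi_u\le1/\eta$. Since $P(\varnothing)\ge e^{-\mu}$, Lemma 1 with $p_0=e^{-\mu}$ estimates all of them, and hence all these $\varphi_w$, to within $O(\varepsilon)$. Report $w$ when $\hat\varphi_w\ge\eta/2$.

**Lower bound.** We first build a polynomial of bounded norm with a zero of high order at 1. The use of Lagrange weights for this purpose follows Borwein, Erdélyi and Kós (1999). Let $d=\lceil\mu\rceil$ and

$$
Y(z)=1-\sum_{j=1}^db_jz^{j^4},\qquad b_j=\prod_{i\le d,\ i\ne j}(1-j^4/i^4)^{-1}.
$$

By Lagrange interpolation at 0, the first $d$ Taylor coefficients of $Y(e^{\mathrm it})$ vanish. Extending the product to all $i$ increases its absolute value. The product formulas for $\sin$ and $\sinh$ then give $|b_j|\le4\pi j/\sinh(\pi j)$. Hence $\|Y\|\le3$, and $|Y(e^{\mathrm it})|\le3/d!$ for $|t|\le d^{-4}$.

Put $f(z)=\eta zY(z)/(1-\eta)$ and $\varrho=1+1/(d^4+1)$. For small $\eta_0$ we have $\sum|f_k|\varrho^k\le1/4$. As in power product expansions (Gingold, Gould and Mays, 1988), match coefficients recursively to obtain $x_k\ge0$ and signs $s_k$ with

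$$f(z)=\sum_{k\ge1}s_k\log(1+x_kz^k).$$

Here $s_1=1$ and $x_1=\eta/(1-\eta)$. Let $v_k=x_k\varrho^k$. If $\sum_{k<n}v_k\le1/2$, the recursion gives

$$
\sum_{k\le n}v_k\le\frac14+\sum_{k<n}\sum_{q\ge2}\frac{v_k^q}q\le\frac14+\sum_{k<n}v_k^2\le\frac12 .
$$

So $\sum v_k\le1/2$. On the unit circle the series converges absolutely, and its tail beyond $L=d^6$ is at most $\varrho^{-L}\le e^{-\mu}$.

For $k\le L$ with $x_k>0$, put $a^k$ in $\mathcal D_+$ or $\mathcal D_-$ according to $s_k$, with odds $x_k$. Put $a^k$ for $L<k\le2L$ in both, with odds $\psi=e^{(\mu-1)/L}-1$. Both loads lie in $[\mu-1,\mu]$. The pattern $[a]$ has probability $\eta$ in $\mathcal D_+$ and is absent from $\mathcal D_-$.

A sentence is determined by its length. The two length generating functions are $\Pi\Pi_+$ and $\Pi\Pi_-$, where $\Pi$ comes from the common patterns. For $|t|\le d^{-4}$,
$$\Pi_+/\Pi_-=\exp\{f(e^{\mathrm it})+O(e^{-\mu})\}=1+O(e^{-\mu}).$$
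For $d^{-4}\le|t|\le\pi$, the inequality $|1+\psi e^{\mathrm is}|\le\exp(\psi\cos s+\psi^2/2)$ gives

$$|\Pi(e^{\mathrm it})|\le\exp\{1-\mu+\pi\psi/|t|+L\psi^2/2\}\lesssim e^{-\mu}.$$

The characteristic functions therefore differ by $O(e^{-\mu})$ everywhere. Both laws are supported on a common set of at most $4L^2$ points. Parseval's identity and Cauchy–Schwarz give $\mathrm{TV}\lesssim\mu^6e^{-\mu}$, which proves the lower bound. ∎

### Proof of Lemma 1

Merge the events with $p<\varepsilon p_0/4$ into groups of probability at most $\varepsilon p_0/2$. This leaves $O(1/(\varepsilon p_0))$ events and groups. By Bernstein's inequality, each deviates by more than $\varepsilon(p+p_0)/4$ with probability at most $2\exp(-c\varepsilon^2Np_0)$. Take a union bound. Outside these deviations, every group has frequency at most $\varepsilon p_0$, which gives the bound for its members. ∎

### Proof of Lemma 2

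Let $N\le1/(25\epsilon)$, so that $N\le\mu^2$. Discarding pieces longer than $\mu^5$ affects $N$ strings with probability $o(1)$.

For each remaining piece $u$ with $c_u>0$, create $n_0=\lceil\mu^7\rceil$ patterns by replacing its blanks with new events, each used only once in the whole dictionary. Give each pattern probability $1-e^{-c_u/n_0}$. Add $[a]$ with probability $\eta$ in the model that has the extra piece. Both dictionaries belong to $\mathfrak P_{A2}(\mu)$. Embed them in a common event set, and permute the names of the events other than $a$ uniformly at random, once for the whole sample.

Selecting a pattern is the event that a Poisson($c_u/n_0$) count is positive. The probability that some pattern has total count at least 2 over all $N$ sentences is at most
$$\sum_un_0(Nc_u/n_0)^2\le N^2\mu^2/n_0=o(1).$$
Otherwise, the data are $N$ ideal strings whose blanks are filled with uniformly random distinct events.

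The two mixture laws are therefore within total variation $\sqrt{N\epsilon}+o(1)<1/3$. For a successful estimator, the event $[a]\in\hat{\mathcal D}$ would have probability at least $2/3$ under one mixture and at most $1/3$ under the other. This is a contradiction. ∎

### Proof of Lemma 3

With $p_T=T/(1+T)$, the substitution $p=t/(1+t)$ gives

$$
W_{ij}=2\binom{i+2}2\binom{j+2}2I_{i+j},\qquad I_n=\int_0^{p_T}(1-p)^4p^n\,dp .
$$

In particular, $W_{00}=\frac25\{1-(1+T)^{-5}\}$. We have $I_n\ge(1-p_T)^4p_T^{n+1}/(n+1)$, so integration by parts gives, for $n\ge1$,

$$
0\le I_{n-1}-I_n=\frac5nI_n+\frac{(1-p_T)^5p_T^n}n\le\Big(\frac5n+\frac2T\Big)I_n .
$$

This proves (a) for every $T\ge1$, and it gives $|D_{ij}|\lesssim W_{ij}/\hat\jmath$. Restricting the integral to $[n/(n+2),(n+1)/(n+2)]$ proves (b).

The marginal $X(y)=W(1,y)$ equals $\{1-\gamma(y)\}/(1-y)$, where $\gamma(y)=\{1+T(1-y)\}^{-2}$ is a probability generating function. Thus $X_j=\sum_{k>j}\gamma_k\le1$ and $\sum_jX_j=2T$. These facts give the first two bounds in (c). Since $\nu_t$ has mean $3t$, (A2) gives

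$$
\sum iW_{ij}/\hat\jmath^{\,2}\le6\int_0^Tt\{(1+t)^{-2}+T^{-2}\}\,dt\lesssim\mathcal L .
$$

Finally, $\gamma_{j+k}\ge p_T^k\gamma_j$, so $X_j\ge T\gamma_j$. Set $W'_{ij}=W_{ij}\gamma_j/X_j$ and $D^\circ=D+W'$. Then $D^\circ(1,y)=1-\gamma(y)+\gamma(y)=1$, and (d) follows. ∎

### Proof of Lemma 4

A *block* is a maximal run of cores in the skeleton. It is an *end block* if it contains the first or last piece, and *interior* otherwise. Let $n_b$ be the size of block $b$, and let $n=\sum_bn_b$.

Under $Q$, *tag* each core of shape $(0,0)$ independently with probability $\eta/W_{00}\le1/2$. Let $\tau_l$ indicate that core $l$ is tagged. The total number of tags is Poisson($\eta$), and $P_1$ replaces this count by a Bernoulli($\eta$) count. Hence

$$
q_1:=\frac{dP_1}{dQ}=\mathbb E\Big[\omega\Big(\sum_l\tau_l\Big)\,\Big|\,\text{record}\Big],
$$

where $\omega(0)=e^\eta(1-\eta)$, $\omega(1)=e^\eta$, and $\omega=0$ otherwise. Let $q_0=dP_0/dQ$, which exists because every $W_{ij}>0$.

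Except with $Q$-probability $O(\mu^{-2})$,

$$|n-M|\le C\sqrt{\mu\mathcal L}\quad\text{and}\quad\max_bn_b\le C\mathcal L. \tag{A5}$$

The same holds under $P_0$, which has the same skeleton law, and under $P_1\le e^\eta Q$.

Fix a skeleton satisfying (A5). All expectations below are under $Q$ given this skeleton. Different blocks are then independent, and $\mathbb E\tau_l=\eta/M$. Call a variable *negligible* if it equals $Z+Z'$ with $\mathbb EZ^2+\mathbb E|Z'|\lesssim\mathcal L^4/\mu^2$.

Let $p_b$ and $\delta_b$ be the probabilities, given the record, that block $b$ has at least one tag and at least two tags. They depend only on the record of that block, and $\sum_b\mathbb E\delta_b\lesssim\mathcal L/\mu$. We show that both $q_0$ and $q_1$ equal $1-\sum_b\delta_b$ up to negligible terms.

**Step 1: a single tag is hard to locate.** Let $l$ be a core in an interior block, and let $l'$ be another core not adjacent to $l$. We claim that

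$$
\mathbb E\big[\mathbb E(\tau_l\mid\text{record})^2\big]\lesssim\frac{\mathcal L}{\mu^2},\qquad
\mathbb E\big[\mathbb E(\tau_l\tau_{l'}\mid\text{record})^2\big]\lesssim\frac{\mathcal L}{\mu^3}. \tag{A6}
$$

Generate each core by drawing a level $t$ uniformly from $[0,T]$ and then two independent coordinates from $\nu_t$. In addition to the record, reveal the levels $t_\pm$ and outer coordinates of the cores adjacent to $l$. Also reveal the shapes and tags of all cores other than these and $l$.

If $y_\pm$ are the two slot values next to $l$, the posterior probability of a tag at $l$ is

$$
\chi_l=\frac{\eta\,\nu_{t_-,y_-}\nu_{t_+,y_+}}{\sum_{i,j}W_{ij}\,\nu_{t_-,y_--i}\,\nu_{t_+,y_+-j}} .
$$

For a closed slot, omit its factors and put $y=\infty$.

For $i\le y/2$ we have $\nu_{t,y-i}\ge\nu_{t,y}/4$. By Lemma 3(b), $W$ gives mass at least $c\min(\hat y_-,\hat y_+)$ to $[0,y_-/2]\times[0,y_+/2]$. Hence $\chi_l\lesssim1/\hat y_-+1/\hat y_+$.

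Given $\tau_l=1$, an open $y_\pm$ has law $X/M$. Lemma 3(c) now gives $\mathbb E\chi_l^2=\mathbb E\tau_l\chi_l\lesssim\mathcal L/\mu^2$. The posterior mean of $\tau_l\tau_{l'}$ is $\chi_l\tau_{l'}$, whose two factors are independent. Jensen's inequality proves (A6).

For an end block we use $\mathbb Ep_b^2\le\mathbb Ep_b\lesssim\mathcal L/\mu$. Together with (A5) and (A6), this gives

$$v:=\sum_b\mathbb Ep_b^2\lesssim\mathcal L^2/\mu. \tag{A7}$$

**Step 2: the density $q_1$.** By independence of the blocks,

$$
q_1=\Psi(p)-\sum_b\delta_b(1+e_b),
$$

where

$$
\Psi(p)=e^\eta\Big\{(1-\eta)\prod_b(1-p_b)+\sum_bp_b\prod_{b'\ne b}(1-p_{b'})\Big\},\qquad e_b=e^\eta\prod_{b'\ne b}(1-p_{b'})-1 .
$$

Let $\bar p_b=\mathbb Ep_b=1-(1-\eta/M)^{n_b}$ and $s=\eta(n-M)/M=O(\sqrt{\mathcal L/\mu})$. Then

$$
\prod_b(1-\bar p_b)=e^{-\eta-s}+O(1/\mu),\qquad \sum_b\frac{\bar p_b}{1-\bar p_b}=\eta+s+O(\mathcal L/\mu).
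$$

It follows that $\Psi(\bar p)=e^{-s}(1+s)+O(\mathcal L/\mu)=1+O(\mathcal L/\mu)$, and that

$$
\partial_b\Psi(\bar p)=e^\eta\prod_{b'\ne b}(1-\bar p_{b'})\Big\{\eta-\sum_{b'\ne b}\frac{\bar p_{b'}}{1-\bar p_{b'}}\Big\}=O(\sqrt{\mathcal L/\mu}).
$$

The function $\Psi$ is multilinear, and its mixed derivatives of order $k$ are at most $e^\eta(k+2)$ in absolute value. Its Taylor terms about $\bar p$ are orthogonal, as in Hoeffding (1948). Therefore

$$
\mathbb E\{\Psi(p)-1\}^2\lesssim\frac{\mathcal L^2}{\mu^2}+\frac{\mathcal L}\mu v+\sum_{k\ge2}\frac{(k+2)^2v^k}{k!}\lesssim\frac{\mathcal L^4}{\mu^2}.
$$

The variable $e_b$ is bounded and independent of $\delta_b$. It has mean $O(\sqrt{\mathcal L/\mu})$ and variance $O(v)$. So

$$
\mathbb E\Big(\sum_b\delta_be_b\Big)^2\lesssim\sum_b\mathbb E\delta_b\,\mathbb Ee_b^2+\Big(\sum_b\mathbb E\delta_b\Big)^2\lesssim\frac{\mathcal L^3}{\mu^2}.
$$

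Thus $q_1-1+\sum_b\delta_b$ is negligible.

**Step 3: expanding $q_0$.** For inner slots put $a_k=\eta^2(1-z_k)^2$, and use

$$
\prod_k(1-a_k)=1-\sum_ka_k+\sum_{k<k'}a_ka_{k'}\prod_{k''>k'}r(z_{k''}).
$$

Multiply by $\Phi$. In each term of the last sum, give one factor $1-z_k$ to each core adjacent to slot $k$, and do the same for $k'$. Give $r(z_{k''})$ to the core on its left.

A core that receives no difference remains a probability law. A core that receives one or two has norm $O(\mathcal L/\mu)$. Four cores receive differences unless $k'=k+1$, when three do. The last sum thus has norm
$$O\{\mu^2(\mathcal L/\mu)^4+\mu(\mathcal L/\mu)^3\}=O(\mathcal L^4/\mu^2).$$

Let $f_k$ be the density of $a_k\Phi$ relative to $\Phi$. We have shown that $q_0-1+\sum_kf_k$ is negligible. Each $f_k$ depends only on the record of its block, has mean zero, and satisfies $\mathbb E|f_k|\lesssim\mathcal L^2/\mu^2$. End blocks therefore contribute negligibly to $\sum f_k$. They also contribute negligibly to $\sum\delta_b$, since $\mathbb E\delta_b\lesssim\mathcal L^2/\mu^2$.

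**Step 4: a second difference imitates two adjacent tags.** For an inner slot $k$ of an interior block, we claim that

$$
\mathbb E\{f_k-\mathbb E(\tau_k\tau_{k+1}\mid\text{record})\}^2\lesssim\mathcal L^3/\mu^3. \tag{A8}
$$

Let $\Phi'$ be $\Phi$ without the factors for cores $k$ and $k+1$. The difference in (A8) is the density of

$$
\eta^2M^{-2}\{D(z_{k-1},z_k)D(z_{k+1},z_k)-1\}\,\Phi' .
$$

Write the shapes of the two cores as $(i,j)$ and $(j',i')$, so that $y_k=j+j'$.

First replace both copies of $D$ by $D^\circ$. By Lemma 3(d), the error, as a measure on shapes, has density $O\{T^{-1}(1/\hat\jmath+1/\hat\jmath')\}$ relative to their law. By Lemma 3(c), its second moment is $O(\mu^{-3})$. Passing from shapes to records can only reduce this moment.

There remains the signed measure $\sigma$ with coefficients $D^\circ_{ij}D^\circ_{i'j'}$, minus a unit mass at the origin. Let $\sigma_y$ be its restriction to $j+j'=y$. Let $\Sigma_y=M^{-2}\sigma_y\Phi'$ be the corresponding measure on records, which is supported on $\{y_k=y\}$.

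Since $\hat\jmath\,\hat\jmath'\ge\hat y$ and $W_{00}\ge3/8$, Lemma 3(d) shows that the density of $\Sigma_y$ is $O(1/\hat y)$.

Next, $\sigma_y$ has total mass zero, because $D^\circ(1,z)^2-1=0$. We may therefore replace each monomial $z_{k-1}^iz_{k+1}^{i'}$ in $\sigma_y$ by $z_{k-1}^iz_{k+1}^{i'}-1$. Each of the slots $k\pm1$ is closed or touches a core of $\Phi'$. Hence

$$\|(z_{k-1}^iz_{k+1}^{i'}-1)\Phi'\|\le(i+i')\|D\|/M,$$

and so

$$
\|\Sigma_y\|\lesssim\frac{\mathcal L}{\mu^3}\sum_{i,i'}\ \sum_{j+j'=y}(i+i')\,|D^\circ_{ij}|\,|D^\circ_{i'j'}| .
$$

The second moment of a density is at most its supremum in absolute value times the norm of the measure. The supports of the $\Sigma_y$ are disjoint, and $\hat y\ge\max(\hat\jmath,\hat\jmath')$. So the second moment of the density of $\sum_y\Sigma_y$ is at most a constant times

$$
\sum_y\frac{\|\Sigma_y\|}{\hat y}\lesssim\frac{\mathcal L}{\mu^3}\,\|D^\circ\|\sum_{i,j}\frac{iW_{ij}}{\hat\jmath^{\,2}}\lesssim\frac{\mathcal L^3}{\mu^3}.
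$$

This proves (A8).

**Step 5: summing over blocks.** For an interior block with $K_b$ tags, put

$$Z_b=\sum_{k\text{ inner in }b}f_k-\mathbb E\Big[\binom{K_b}2\,\Big|\,\text{record}\Big].$$

Apply (A8) to adjacent pairs of cores and (A6) to the other pairs. This gives

$$\mathbb EZ_b^2\lesssim(n_b^2\mathcal L^3+n_b^4\mathcal L)/\mu^3\lesssim n_b\mathcal L^4/\mu^3 .$$

The $Z_b$ are independent, and $|\mathbb EZ_b|\lesssim n_b^2/\mu^2$. Hence $\sum_bZ_b$ is negligible.

Moreover, $0\le\binom K2-\mathbf 1_{\{K\ge2\}}\le2\binom K3$ for every integer $K\ge0$, and $\sum_b\mathbb E\binom{K_b}3\lesssim\mathcal L^2/\mu^2$. With Step 3, this shows that $q_0-1+\sum_b\delta_b$ is negligible. By Step 2, so is $q_0-q_1$.

**Step 6: the Hellinger bound.** Let $\delta_b^*$ be the probability, given the record, that block $b$ has exactly two cores of shape $(0,0)$. Each such core is tagged with probability at most $1/2$. So $\delta_b$ is at most $\delta_b^*/4$ plus the posterior probability of three or more such cores. The sum of the latter probabilities has mean $O(\mathcal L^2/\mu^2)$.

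If $\sum_b\delta_b^*>2$, then $\sum_{b\ne b'}\delta_b^*\delta_{b'}^*>2$. By Markov's inequality, this has probability at most $(\sum_b\mathbb E\delta_b^*)^2\lesssim\mathcal L^2/\mu^2$. Otherwise, Step 2 shows that $q_1$ is at least $1/2$ plus a negligible term. Thus $q_1<1/4$ with probability $O(\mathcal L^4/\mu^2)$.

Finally,

$$
(\sqrt{q_0}-\sqrt{q_1})^2\le4\min\{|q_0-q_1|,(q_0-q_1)^2\}+\mathbf 1_{\{q_1<1/4\}} .
$$

If $q_0-q_1=Z+Z'$, the minimum is at most a constant times $Z^2+|Z'|$. So the right side has expectation $O(\mathcal L^4/\mu^2)$. Averaging over skeletons completes the proof. ∎
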